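# The Markov chain behind FSAI preconditioning of singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bick and Nabben showed that the factorized sparse approximate inverse (FSAI) preconditioner, with one entry excluded from each pattern, turns a singular irreducible M-matrix into another singular M-matrix. We ask how the two underlying Markov chains are related. We prove that the preconditioned matrix describes the walks of the original chain, observed at greedily selected times. It follows that FSAI with unit triangular factors increases no principal minor. We then bound the harm that a bad pattern or ordering can do. The spectral gap can shrink by a factor of order $n$. However, for reversible chains and symmetric patterns, only $O(\log(2/\pi_n))$ eigenvalues fall below $1/(4\tau)$, where $\pi$ is the stationary distribution and $\tau$ is an averaged mixing time. CG then reaches accuracy $\varepsilon$ in $O(\sqrt\tau\log(2/(\pi_n\varepsilon)))$ steps. The term $\log(1/\pi_n)$ is needed in both bounds. For general chains and all admissible patterns, the number of full GMRES steps for a fixed accuracy is at most linear in the uniform mixing time $t$, up to a power of $\log(2t/\min_i\pi_i)$.

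**AMS:** 65F08, 65F10, 15B48, 60J10

## 1 Introduction

Markov chain models and graph Laplacians lead to consistent linear systems
$$Ax=b,\qquad A\in\mathbb R^{n,n},$$
in which $A$ is a singular irreducible M-matrix. Sparse approximate inverses are convenient preconditioners for these systems because they are applied by matrix-vector products alone, see [2]. The FSAI preconditioner of Kolotilina and Yeremin [9] consists of two triangular factors $L_G$ and $U_G$ with prescribed nonzero patterns. For a non-singular M-matrix $A$, the product $L_GAU_G$ is again an M-matrix [9].

Bick and Nabben [4] extended the construction to the singular irreducible case. They showed that $L_GAU_G$ is a singular M-matrix with positive diagonal, and that the largest admissible pattern yields a (1,2)-inverse. Their experiments show large savings, but they give no convergence estimate.

For positive definite matrices, Kaporin [8] proved that FSAI minimizes a ratio of trace and determinant, and he bounded the convergence of CG by this ratio. The resulting number of steps is typically of order $n$. The FSAI equations do not directly control the small eigenvalues, which has motivated spectral optimization of the factors [6].

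The result of [4] raises two questions. Both $A$ and $L_GAU_G$ belong to Markov chains, so what does FSAI do to the chain? And can it turn a rapidly mixing chain into a system on which Krylov methods are slow?

We answer the first question by an exact decomposition of walks (Theorem 4.2). It yields an inequality for all principal minors (Theorem 4.4), which appears to be new for non-singular M-matrices as well. The answer to the second question is no, up to logarithmic factors, although the condition number can grow by a factor of order $n$. We prove this for CG in the reversible case (Theorem 4.6) and for full GMRES in general (Theorem 4.7). These bounds hold in exact arithmetic, for every ordering and every admissible pattern, symmetric in the case of CG. They do not measure the gain from a good pattern.

Several tools come from earlier work. Schur complements describe a chain observed on a fixed set of *states* [11], and random walks have been used to construct incomplete factorizations [13]. In our decomposition, whether a visit is observed depends on the surrounding walk. We use the loop expansion of determinants [10], treat outlying eigenvalues in the manner of [1], and cancel the poles of a resolvent by a determinant as in [12].

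Section 2 collects facts on M-matrices and Markov chains, and Section 3 recalls FSAI. Section 4 contains the main results. Section 5 gives examples on which the bounds for reversible chains are sharp.

## 2 Singular M-matrices and Markov chains

We write $X[S]$ for the principal submatrix on the index set $S$, and $X(i)$ for $X$ without row and column $i$. The vector of ones is $\mathbf 1$. The following facts can be found in [3, Chapter 6].

**Theorem 2.1.**

1. A singular irreducible M-matrix has rank $n-1$ and a positive null vector. Its proper principal submatrices are non-singular M-matrices.
2. A Z-matrix with positive leading principal minors is a non-singular M-matrix.
3. For $X\ge0$, the matrix $I-X$ is an M-matrix if and only if $\rho(X)\le1$.

After positive diagonal scalings we may therefore assume that $n\ge2$ and
$$A=I-P,\qquad P\ \text{stochastic and irreducible}.$$
Let $\pi$ be the stationary distribution and $\pi_*=\min_i\pi_i$. Then
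$$\operatorname{adj}A=\Big(\sum_i\det A(i)\Big)\mathbf 1\pi^T. \tag{2.1}$$
The chain is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. Symmetric M-matrices lead to reversible chains.

A *walk* $\gamma=(x_0,\dots,x_m)$, $m\ge0$, has length $m$ and weight $w(\gamma)=\prod_{s=1}^mP_{x_{s-1}x_s}$. We call $x_s$ the state at time $s$.

**Definition 2.2.** A *uniform mixing time* is an integer $t\ge1$ with
$$\tfrac12\pi_j\le(P^t)_{ij}\le2\pi_j\quad\text{for all }i,j. \tag{2.2}$$
For a reversible chain, an *averaged mixing time* is an even integer $\tau\ge2$ with $\operatorname{tr}P^\tau\le3/2$.

Inequality (2.2) persists for higher powers of $P$. It implies that the expected time to reach $j$ is at most $2t/\pi_j$ from any state.

Replacing $A$ by $A/2$ ensures that $t$ exists. In the reversible case it also makes the eigenvalues of $P$ non-negative. If $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ are the eigenvalues of $A$, one can then take
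$$\tau\le2+\lambda_2^{-1}\log(2n).$$
If the ratios $\lambda_j/\lambda_2$ grow at least like a fixed positive power of $j$, as for grids of fixed dimension, one can take $\tau=O(1/\lambda_2)$.

## 3 FSAI preconditioning

Let $J_i\subseteq\{1,\dots,i-1\}$ be the off-diagonal pattern of row $i$ of $L_G$, and let $K_i\subseteq\{1,\dots,i-1\}$ be that of column $i$ of $U_G$. Following [4], we call the pattern *admissible* if $n-1\notin J_n\cup K_n$, and we assume this from now on. The pattern is *symmetric* if $J_i=K_i$ for all $i$.

We scale $L_G$ and $U_G$ to unit triangular matrices $L$ and $U$. The FSAI conditions $(LA)_{ij}=0$ for $j\in J_i$ and $(AU)_{ji}=0$ for $j\in K_i$ give
$$L[i,J_i]=P[i,J_i]\,(I-P[J_i])^{-1},\qquad U[K_i,i]=(I-P[K_i])^{-1}P[K_i,i]. \tag{3.1}$$
Put
$$B=LAU,\qquad D=\operatorname{diag}(B)=\operatorname{diag}(d_1,\dots,d_n),\qquad C=D^{-1}B.$$
The $d_i$ are positive, by [4] or by (4.1) below. The matrix $C$ is diagonally similar to the preconditioned matrix of [4]. Positive diagonal scalings of $A$ change $C$ only by a diagonal similarity, so any of the normalizations in Section 2 may be used.

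The next example shows that the condition number of $C$ can be poor.

**Example 1.** Let $P=\frac1n\mathbf 1\mathbf 1^T$ with $n\ge3$. All nonzero eigenvalues of $A$ equal 1. Take $J_i=K_i=\emptyset$ for $i\le n-2$ and $J_i=K_i=\{1,\dots,n-2\}$ for $i=n-1,n$. Then $B$ is block diagonal with leading block $A[\{1,\dots,n-2\}]$. Hence $C$ has the eigenvalue $2/(n-1)$.

This resembles the loss of conditioning caused by fixing one node in a Neumann problem [5]. We will see that a pattern cannot create many such eigenvalues.

## 4 Main results

### 4.1 The preconditioned chain

**Definition 4.1.** In a walk, a time $s$ *covers* a later time $u$ if $x_{s+1},\dots,x_u\in J_{x_s}$. It covers an earlier time $u$ if $x_u,\dots,x_{s-1}\in K_{x_s}$. A time is *selected* if no selected time covers it. A *link* is a walk of positive length whose selected times are exactly its two ends. A walk is *proper* if both ends are selected.

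A time covers only times with smaller states. So selection is well defined by downward induction on the state. The same holds for periodic two-sided walks.

For example, let $J_i=K_i$ be $\emptyset,\{1\},\{1,2\},\{2,3\},\{3\}$ for $i=1,\dots,5$. The selected times of the following walk are underlined:
$$\underline2,\ 1,\ \underline4,\ 3,\ 2,\ \underline1,\ 3,\ \underline5,\ 3,\ \underline2 .$$

The selected set is the only set of times in which no element covers another and which covers all remaining times. Moreover, the times covered by $s$ form an interval together with $s$. We will use two consequences repeatedly.

- Every unselected time is covered by one of the two neighbouring selected times.
- Cutting at the selected times is a bijection between proper walks and sequences of links with matching ends. A walk of length 0 corresponds to the empty sequence.

**Theorem 4.2.** We have $LAU=I-Q$, where $Q_{ij}$ is the total weight of the links from $i$ to $j$.

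*Proof.* By (3.1), $L_{ij}$ is the weight of the walks from $i$ to $j$ whose start covers all other times. Likewise, $U_{ij}$ is the weight of the walks from $i$ to $j$ whose end covers all other times. We count how often a walk of length $m$ occurs in
$$I-LAU=I-LU+LPU.$$
For $m=0$ the contributions of $I$ and $LU$ cancel.

Let $m\ge1$. Let $u$ be the last time covered by $0$, with $u=0$ if there is none. Let $v$ be the first time covered by $m$, with $v=m$ if there is none. The walk occurs in $LU$ once for each $s\in[v,u]$. It occurs in $LPU$ once for each $s\in[v-1,u]\cap[0,m-1]$.

The two ends cannot cover each other, so $u=m$ and $v=0$ do not both hold. If one of them holds, the two counts agree. If neither holds, the second count exceeds the first by 1 when $v\le u+1$, and both are zero otherwise. Thus the net count is 1 exactly when neither end covers the other and the ends together cover the interior. These walks are the links. ∎

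So $(Q^k)_{ij}$ is the weight of the proper walks from $i$ to $j$ with $k$ links. The matrix $Q$ need not be stochastic, because selection also depends on the future.

A link from $i$ to $i$ is a first return to $i$ whose interior lies in $J_i\cup K_i$. It avoids the state $j$, where $j=n$ for $i<n$ and $j=n-1$ for $i=n$. Hence
$$1\ge d_i\ge\Pr\nolimits_i(\text{the chain visits }j\text{ before returning to }i)>0. \tag{4.1}$$

Next we apply the decomposition to closed walks.

**Theorem 4.3.** For every index set $S$ and every $N\le\infty$,
$$\sum_{1\le m<N}\frac{\operatorname{tr}P[S]^m}{m}\ \le\ \sum_{1\le k<N}\frac{\operatorname{tr}Q[S]^k}{k}. \tag{4.2}$$

*Proof.* Extend a closed walk $\gamma$ of length $m$ in $S$ periodically. Its selected set is invariant under translation by $m$ and contains the times of the largest state. Let $k(\gamma)\in[1,m]$ be the number of selected times in one period.

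Rotating $\gamma$ preserves $w(\gamma)$ and $k(\gamma)$. Exactly $k(\gamma)$ of the $m$ rotations have time 0 selected. So the left side of (4.2) equals $\sum w(\gamma)/k(\gamma)$, taken over the closed walks in $S$ of length less than $N$ with time 0 selected. Each of these is a closed sequence of $k(\gamma)<N$ links with ends in $S$. The right side sums over all such sequences of links. ∎

**Theorem 4.4.** For every index set $S$,
$$0\le\det B[S]\le\det A[S].$$
Equality holds on the right for $S=\{1,\dots,k\}$. Zero is a simple eigenvalue of $B$ and of $C$, and
$$\theta:=\frac{\sum_i\det A(i)}{\sum_i\det B(i)}\quad\text{satisfies}\quad 1\le\theta\le\frac1{\pi_n}.$$

*Proof.* Unit triangular factors preserve leading principal minors. For $\delta>0$, the Z-matrix
$$B+\delta e_ne_n^T=L(A+\delta e_ne_n^T)U$$
therefore has positive leading principal minors. So $B$ is an M-matrix, as stated in [4], and $\rho(Q)\le1$.

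If $\rho(Q[S])=1$, then $\det B[S]=0$ and the claim holds. Otherwise $S$ is a proper subset. Now use (4.2) with $N=\infty$, together with the identity
$$-\log\det(I-X)=\sum_{m\ge1}\frac{\operatorname{tr}X^m}{m},\qquad\rho(X)<1 .$$
This gives the inequality for the minors.

Finally, $\det B(n)=\det A(n)>0$. Thus the principal minors of order $n-1$ of $B$, and of $C$, have a positive sum, so zero is a simple eigenvalue. The bounds on $\theta$ follow from (2.1). ∎

The inequality for the minors holds with the same proof for non-singular M-matrices and arbitrary patterns. For $|S|=1$ it says that FSAI does not increase the diagonal, which in the symmetric case is contained in Kaporin's result [8].

The sign pattern matters here. Consider the positive definite matrix of order 3 with unit diagonal, $a_{12}=1/4$ and $a_{13}=a_{23}=1/2$. Let $J_2=K_2=\{1\}$ and $J_3=K_3=\emptyset$. Then the minor on $\{2,3\}$ increases from $48/64$ to $51/64$.

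### 4.2 Reversible chains

In this subsection the chain is reversible and the pattern is symmetric. Reversing walks shows that $L$ is the adjoint of $U$ for the inner product $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. So $B$ and $C$ have real eigenvalues
$$0=\beta_1<\beta_2\le\dots\le\beta_n,\qquad 0=\mu_1<\mu_2\le\dots\le\mu_n .$$
Since $0<d_i\le1$, the min-max principle gives $\mu_j\ge\beta_j$. Since $I-C$ is non-negative with spectral radius 1, we have $\mu_n\le2$.

**Theorem 4.5.** Let the chain be reversible, with averaged mixing time $\tau$, and let the pattern be symmetric. Then
$$\prod_{j\ge2}\max\Big\{1,\frac1{2\tau\mu_j}\Big\}\le2\theta\le\frac2{\pi_n}. \tag{4.3}$$
In particular, $\mu_2\ge1/(4\tau\theta)$. For $q>1$, at most $\log(2\theta)/\log q$ nonzero eigenvalues of $C$ are less than or equal to $1/(2q\tau)$.

*Proof.* For $x>0$ let
$$\varphi(x)=-\log x-\sum_{m=1}^{\tau-1}\frac{(1-x)^m}{m}=\int_x^1\frac{(1-u)^{\tau-1}}{u}\,du .$$
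We have $\theta=\prod_{j\ge2}\lambda_j/\beta_j$. Apply (4.2) with $S=\{1,\dots,n\}$ and $N=\tau$. The eigenvalue 1 of $P$ and of $Q$ cancels, and we obtain
$$\sum_{j\ge2}\varphi(\beta_j)\le\log\theta+\sum_{j\ge2}\varphi(\lambda_j). \tag{4.4}$$

The numbers $\eta_j=(1-\lambda_j)^\tau$, $j\ge2$, are non-negative with sum at most $1/2$. Grouping the terms with $k\tau\le m<(k+1)\tau$ gives
$$\varphi(\lambda_j)=\sum_{m\ge\tau}\frac{(1-\lambda_j)^m}{m}\le\sum_{k\ge1}\frac{\eta_j^k}{k}=-\log(1-\eta_j).$$
As $\prod_j(1-\eta_j)\ge1/2$, the right side of (4.4) is at most $\log(2\theta)$.

On the left side, $\varphi\ge0$ because $\tau$ is even. Also $\varphi(x)\ge-\log(2\tau x)$ for $x\le1$, because $\sum_{m<\tau}1/m\le\log(2\tau)$. Together with $\mu_j\ge\beta_j$ this proves (4.3). ∎

For sparse patterns, $\theta$ can be much smaller than $1/\pi_n$. Let $y=U^{-1}\mathbf 1$. Taking the trace of $\operatorname{adj}B=U^{-1}(\operatorname{adj}A)L^{-1}$ gives $1/\theta=\langle y,y\rangle$. Since $\langle y,L\mathbf 1\rangle=1$, the Cauchy–Schwarz inequality yields the computable bound
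$$\theta\le\sum_i\pi_i(L\mathbf 1)_i^2 .$$
The entries of $U$ are hitting probabilities, so they are at most 1. If $\pi$ is uniform and $L$ has at most $m$ nonzero entries per row, it follows that $\theta\le m^2$, independently of $n$.

**Theorem 4.6.** Under the assumptions of Theorem 4.5, let $0<\varepsilon<1$. For a consistent system, CG with the FSAI preconditioner reduces the energy seminorm of the error by the factor $\varepsilon$ within
$$\sqrt\tau\,\big(2\log(2/\varepsilon)+10\log(2\theta)\big)$$
steps.

*Proof.* It suffices to find a polynomial of at most this degree that equals 1 at 0 and has modulus at most $\varepsilon$ at $\mu_2,\dots,\mu_n$. Call a nonzero eigenvalue an outlier if it is less than $1/(4\tau)$. By Theorem 4.5 there are $r\le\log_2(2\theta)$ outliers.

Let $k=\lceil2\sqrt\tau\rceil\le\sqrt{8\tau}$. Define a polynomial $g$ of degree $k$ by
$$g(x)=2\sin^2(k\phi/2),\qquad x=2\sin^2(\phi/2),\quad 0\le\phi\le\pi .$$
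Then $g(0)=0$ and $0\le g\le2$ on $[0,2]$. For $x\le1/(4\tau)$ we have $k\phi\le\pi$, and hence $g(x)\ge4k^2x/\pi^2\ge\tau x$.

The product of the factors $1-g(x)/g(\mu_j)$ over the outliers vanishes at the outliers. By (4.3), its modulus on $[0,2]$ is at most
$$\prod_{\text{outliers}}\frac2{\tau\mu_j}\le4^r\cdot2\theta\le(2\theta)^3 .$$
Multiply it by the Chebyshev polynomial of degree $N$ for $[1/(4\tau),2]$, normalized to equal 1 at 0. That polynomial is bounded by $2e^{-N/\sqrt{2\tau}}$ on the interval. So $N=\lceil\sqrt{2\tau}\log(2(2\theta)^3/\varepsilon)\rceil$ suffices, and the total degree $N+rk$ satisfies the stated bound. ∎

We do not know whether $\tau$ can always be replaced by a constant multiple of $1/\lambda_2$.

### 4.3 General chains

We now drop reversibility and the symmetry of the pattern. Let $t$ be a uniform mixing time and put
$$\Lambda=\log(2t/\pi_*),\qquad\text{so that}\qquad \Lambda>1,\quad n\le e^\Lambda .$$
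The letter $c$ denotes absolute constants, which may change from line to line.

**Theorem 4.7.** For every admissible pattern and $0<\varepsilon<1$, there is a polynomial $p$ with $p(0)=1$ and
$$\deg p\le c\,t\Lambda\big(\Lambda^5+\log(1/\varepsilon)\big)$$
such that $\|p(C)v\|_2\le\varepsilon\|v\|_2$ for all $v$ in the range of $C$. Hence full GMRES, applied to a consistent system with matrix $C$, reduces the residual by the factor $\varepsilon$ within this number of steps.

For a diagonally similar matrix $\Delta C\Delta^{-1}$, replace $\varepsilon$ by $\varepsilon/\operatorname{cond}(\Delta)$. For comparison, (2.2) guarantees that $t\lceil\log_2(1/\varepsilon)\rceil$ steps of the unpreconditioned power method reduce the $\ell^1$ error by the factor $\varepsilon$. We have not optimized the powers of $\Lambda$.

The proof cuts proper walks into blocks whose transfer matrix has a small Frobenius norm. We need four lemmas.

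A *record* of a walk is a time whose state exceeds all earlier states. A *backward record* is a time whose state exceeds all later states. Times are *separated* if they are pairwise at least $t$ apart. A walk is *$r$-steep* if some subwalk has $r$ separated records or $r$ separated backward records. Let $\Gamma$ be the set of walks $(x_0,\dots,x_m)$ with $x_s\ne n$ for $2t\le s<m$.

**Lemma 4.8.**

(a) From any initial state, the chain has $r$ separated records with probability at most $e^{c\Lambda-r}$.

(b) The walks in $\Gamma$ have total weight at most $e^{c\Lambda}$. The $r$-steep ones have total weight at most $e^{c\Lambda-r}$.

*Proof.* (a) Let $Y_h$ be the largest state in the window $[ht,(h+1)t)$. For the stationary chain, put $p_k=\Pr(Y_0=k)$ and $\bar p_k=\Pr(Y_0\ge k)$. Let $\nu_k$ be the probability that $k$ is a record value of the sequence $Y_0,Y_1,\dots$. Applying (2.2) to every second window gives
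$$\nu_k\le\sum_{h\ge0}2p_k(1-\bar p_k/2)^{\lfloor h/2\rfloor}=8p_k/\bar p_k ,$$
where terms with $p_k=0$ are zero. Therefore $\sum_k\nu_k\le8(1+\log(1/\pi_n))\le16\Lambda$.

Now start from any state, and condition on the history up to the end of a record window. Two windows later, the chain starts with a distribution that is at most $2\pi$. So the next record value but one equals $k$ with conditional probability at most $2\nu_k$. The probability of at least $2l+1$ record windows is thus at most
$$\sum_{k_1<\dots<k_l}\ \prod_{i=1}^l2\nu_{k_i}\le\frac{(32\Lambda)^l}{l!}\le e^{c\Lambda-2l}.$$
Separated records lie in different record windows, which proves (a).

(b) The walks in $\Gamma$ with a given start have weight at most $2t+1+2t/\pi_n$. This gives the first claim.

An $r$-steep walk in $\Gamma$ can be written as $\gamma_1\gamma_2\gamma_3$ with $\gamma_1,\gamma_3\in\Gamma$. Here $\gamma_2$, read forwards or backwards, stops at the first time at which it has $r$ separated records. In the forward case, (a) bounds the total weight of the possible $\gamma_2$. In the backward case, apply (a) to the reversed chain $(\pi_jP_{ji}/\pi_i)$, which also satisfies (2.2). Reversal changes a weight by a factor of at most $1/\pi_*$. ∎

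We next define the blocks.

- Time 0 is a *restart*. After a restart $\sigma$, the next restart is the first later time not covered by $\sigma$.
- The *checkpoints* are $\kappa_0=0$ and $\kappa_{h+1}$, the first restart not earlier than $\kappa_h+t$. They are stopping times.
- A time $s\ge\kappa_h+2t$ is *$h$-fresh* if it is a record of the subwalk that starts at time $\kappa_h+2t$.
- A time $s$ is *dominant* if none of the next $t$ states, as far as they exist, exceeds $x_s$.
- A *cut time* is a time that is selected, dominant, and $h$-fresh for some $h$.

A *block* is a proper walk whose only cut time is its end. A *tail* is a proper walk without cut times. Blocks have length at least $2t$. The first visit to $n$ from time $2t$ on is a cut time, so all blocks and tails belong to $\Gamma$.

In a proper walk, every selected time is a restart. Indeed, let $s<s'$ be consecutive selected times, with $s$ a restart. Every restart strictly between them is covered by $s'$, so it has a smaller state and cannot cover $s'$. Nor does $s$ cover $s'$. Hence $s'$ is a restart.

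Give a proper walk $\gamma$ the weight $w(\gamma)z^{\ell(\gamma)}$, where $\ell(\gamma)$ counts the links whose two ends have different states. Put $T=I-C$. By Theorem 4.2, the matrix of total weights of proper walks, indexed by their end states, is
$$G(z)=(I-zT)^{-1}D^{-1},\qquad|z|<1 .$$
Let $F_0(z)$ and $F_1(z)$ be the corresponding matrices for tails and for blocks. Let $F_2(z)$ and $W(z)$ be those for tails and for blocks with dominant start.

**Lemma 4.9.** For $|z|<1$ we have $\rho(W)<1$ and $G=F_0+F_1(I-W)^{-1}F_2$. For $0\le z<1$ we have $(I-W)^{-1}\le G$ entrywise.

*Proof.* Let $s$ be a selected dominant time of a proper walk. For times before $s$, selection and freshness are the same in the piece $[0,s]$ as in the whole walk. The same is true of dominance. For if $u<s<u+t$ and $u$ is dominant in the piece, then $x_u\ge x_s$, and $x_s$ bounds the states up to time $u+t$.

So cutting at the first cut time is a bijection from the proper walks that are not tails to the pairs consisting of a block and a subsequent proper walk with dominant start. Blocks are longer than $t$, so dominance of the start is decided within the first block. Iterating gives $G=F_0+F_1\sum_{l\ge0}W^lF_2$.

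Different sequences of blocks with dominant starts give different proper walks. Hence $\sum_lW^l\le G$ for $0\le z<1$, and the remaining claims follow. ∎

**Lemma 4.10.** A block or tail that is not $r$-steep has fewer than $8tr$ links. If it is a block, its end is $h$-fresh for some $h<3r$.

*Proof.* We begin with a criterion for cut times.

(∗) Let $\sigma$ be a restart and let $s\ge\sigma+2t$ be selected and dominant. Suppose that no state in $[\sigma,s]$ exceeds $x_s$. Then there is a cut time $s'\le s$ that is $h$-fresh with $\kappa_h\le\sigma$.

To see this, choose $h$ with $\kappa_h\le\sigma<\kappa_h+t$. Let $s'$ be the first time from $\kappa_h+2t$ on with state $x_s$. It lies in $[\sigma,s]$ and is $h$-fresh and dominant. A selected time covering $s'$ would lie outside $[\sigma,s]$. It would therefore cover $s$, or cover $\sigma$ from the left. The first is impossible because $s$ is selected. The second is impossible because a restart does not cover a later restart. So $s'$ is selected.

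*The number of links.* Divide the selected times into consecutive groups of $2t$, discarding a final incomplete group. Let $M_1,\dots,M_g$ be the largest states of the groups.

Suppose that $M_{i-1}\le M_i\ge M_{i+1}$. Let $\sigma$ be the first time of group $i-1$, and let $s$ be a time of group $i$ with state $M_i$. No state from $\sigma$ to the end of group $i+1$ exceeds $M_i$. So (∗) gives a cut time before the end of the walk, which is impossible.

Consequently, $M_1,\dots,M_g$ has a strictly monotone run of at least $g/2$ terms. In an increasing run, the first maximizing times of the groups are records of a subwalk. In a decreasing run, the last maximizing times are backward records of a subwalk. Taking every second one gives at least $g/4$ separated times. Thus $g<4r$, and there are fewer than $8tr$ links.

*The index $h$.* Consider a block of length $m$. Let $s_0<\dots<s_l=m$ be the selected times whose state exceeds that of every later selected time. They are backward records, and hence dominant. Put $\sigma_0=0$, and let $\sigma_i$ be the restart following $s_{i-1}$.

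No state in $[\sigma_i,s_i]$ exceeds $x_{s_i}$. So (∗) implies $s_i<\sigma_i+2t$ for $i<l$. Moreover, $m$ is $h$-fresh for some $h$ with $\kappa_h\le\sigma_l$. This follows from (∗) if $m\ge\sigma_l+2t$, and from $\kappa_h\le m-2t$ otherwise.

Every restart before $\sigma_l$ lies in an interval $[\sigma_i,s_i]$ with $i<l$. Hence each of $\kappa_0,\dots,\kappa_{h-1}$ is followed by a backward record within fewer than $2t$ steps. Taking every third checkpoint gives at least $h/3$ separated backward records. Thus $h<3r$. ∎

**Lemma 4.11.** There are $R>1$ with $1/\log R\le ct\Lambda$ and a positive diagonal matrix $V$ with $\operatorname{cond}(V)\le2n$ such that the series $F_0,F_1,F_2,W$ converge absolutely for $|z|\le R$. On this disc,
$$\|F_i(z)\|_2\le e^{c\Lambda},\qquad\|V^{-1}W(z)V\|_F\le c\Lambda^2 .$$

*Proof.* Let $r_0=\lceil c_0\Lambda\rceil$ and $R=\exp(1/(8tr_0))$. By Lemmas 4.8 and 4.10, the $r_0$-steep blocks and tails contribute at most
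$$\sum_{r\ge r_0}e^{c\Lambda-r+(r+1)/r_0}\le n^{-2}$$
in modulus, if the absolute constant $c_0$ is large enough. All other blocks and tails satisfy $|z|^{\ell(\gamma)}\le e$. This proves the convergence and the bound on the $F_i$.

Let $a_j$ be the probability that the chain started at $j$ does not exceed $j$ in its first $t$ steps. Let $b_k$ be the probability that $k$ is a record value of the stationary chain. Then $\sum_ka_kb_k$ is the expected number of dominant records. These are separated, so $\sum_ka_kb_k\le c\Lambda$ by Lemma 4.8(a).

Fix $h$. Consider the blocks from $j$ to $k$ with dominant start and $h$-fresh end. Each ends at the first time from $\kappa_h+2t$ on with a state of at least $k$, so their total weight is the probability of an event. Dominance of the start is decided by time $\kappa_h+t$. Given the history up to that time, the distribution at time $\kappa_h+2t$ is at most $2\pi$. Hence the total weight is at most $2a_jb_k$.

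Put $\hat a_k=a_k+1/n$ and $\hat b_k=b_k+1/n$. Summing over $h<3r_0$ gives
$$|W_{jk}(z)|\le6e\,r_0\,a_jb_k+n^{-2}\le c\Lambda\,\hat a_j\hat b_k .$$
Since $\sum_k\hat a_k\hat b_k\le c\Lambda$, the matrix $V=\operatorname{diag}\big((\hat a_k/\hat b_k)^{1/2}\big)$ has the required properties. ∎

*Proof of Theorem 4.7.* For a square matrix $X$, write $\det_2(I-X)=e^{\operatorname{tr}X}\det(I-X)$. Carleman's inequalities [7, XI.6] state that
$$|{\det}_2(I-X)|\le e^{\|X\|_F^2/2},\qquad\|e^{\operatorname{tr}X}\operatorname{adj}(I-X)\|_2\le e^{(1+\|X\|_F^2)/2}.$$
For matrices, they follow by applying $s\le e^{(s^2-1)/2}$ to the singular values of $I-X$.

Let $q(z)=\det_2(I-W(z))$. By Lemmas 4.9 and 4.11, the functions $q$ and $qG$ extend analytically to $|z|<R$ and continuously to the boundary, and they are bounded by $e^{c\Lambda^4}$. Since $G(z)$ is unbounded as $z\uparrow1$, we have $q(1)=0$. So
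$$f(z)=\frac{q(z)}{1-z}=\sum_{l\ge0}f_lz^l$$
is analytic in the same disc and bounded by $e^{c\Lambda^4}$.

*A lower bound for $f(1)$.* Let $0<z<1$, and let $W'$ be $W(z)$ without its last row and column. As $T\ge0$ and $\rho(T)=1$, we have $G_{nn}\le1/((1-z)d_n)$. Lemma 4.9 and Cramer's rule give
$$f(z)\ge d_n\,q\,G_{nn}\ge d_n\,q\,\big[(I-W)^{-1}\big]_{nn}\ge d_n\,{\det}_2(I-W').$$
The reciprocal of the probability in (4.1) is the expected number of visits to $i$ before the chain reaches $j$. This number is at most $2t/\pi_*$, so $d_n\ge e^{-\Lambda}$.

A block counted in $W'$ can visit $n$ only at times in $(t,2t)$. Thus a concatenation of such blocks never has two visits to $n$ exactly $t$ steps apart. By (2.2), the walks with this property and a given start have total weight at most $8t/\pi_n^2$. This bounds the row sums of $(I-W')^{-1}$, so $\rho=\rho(W')$ satisfies $1/(1-\rho)\le e^{c\Lambda}$.

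The squared moduli of the eigenvalues of $W'$ sum to at most $c\Lambda^4$, by Schur's inequality and Lemma 4.11. Therefore
$$-\log{\det}_2(I-W')=\sum_{l\ge2}\frac{\operatorname{tr}(W')^l}{l}\le c\Lambda^4\sum_{l\ge2}\frac{\rho^{\,l-2}}{l}\le c\Lambda^5 .$$
Letting $z\uparrow1$ gives $f(1)\ge e^{-c\Lambda^5}$.

*The polynomial.* The function
$$f(z)(I-zT)^{-1}C=f(z)I-z^{-1}q(z)\big(G(z)D-I\big)$$
is analytic in $|z|<R$ and bounded by $e^{c\Lambda^4}$ on $|z|=R$. Its $N$-th Taylor coefficient is $p_N(C)C$, where
$$p_N(x)=\sum_{l=0}^Nf_{N-l}(1-x)^l .$$
Cauchy's estimates give
$$\|p_N(C)C\|_2\le e^{c\Lambda^4}R^{-N},\qquad|p_N(0)-f(1)|\le e^{c\Lambda^4}R^{-N}.$$

Let $v$ be in the range of $C$. Since $B(n)$ is non-singular, $v=Cy$ for some $y$ with $y_n=0$. Links whose ends differ from $n$ avoid $n$, so $0\le B(n)^{-1}\le A(n)^{-1}$. The row sums of $A(n)^{-1}$ are at most $2t/\pi_n$. Hence $\|y\|_2\le e^{c\Lambda}\|v\|_2$.

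The polynomial $p=p_N/p_N(0)$ therefore satisfies the claim once $R^N\ge e^{c\Lambda^5}/\varepsilon$. Since $1/\log R\le ct\Lambda$, this proves the bound on the degree. ∎

## 5 Examples

We test Theorems 4.5 and 4.6 on a family with explicit eigenvalues. Let $P=\frac1n\mathbf 1\mathbf 1^T$, so that we may take $\tau=2$. Without preconditioning, CG converges in one step.

Choose integers $n=n_1>\dots>n_r>n_{r+1}=2$. Split the indices into consecutive groups of sizes
$$n_1-n_2,\ \dots,\ n_r-n_{r+1},\ 2 .$$
Let $J_i=K_i$ consist of all indices in the groups before that of $i$. This pattern is admissible.

Eliminating the first $a-1$ groups leaves the Schur complement $I-\mathbf 1\mathbf 1^T/n_a$ of order $n_a$. The matrix $B$ is block diagonal, and its $a$-th block is the principal submatrix of this Schur complement on group $a$. It follows that $\theta=n/2$ and that $C$ has the eigenvalues
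$$\xi_a=\frac{n_{a+1}}{n_a-1},\qquad a=1,\dots,r .$$
All other nonzero eigenvalues lie in $(1,2]$.

| Choice | Exact result | Bound from Theorem 4.5 |
|---|---|---|
| $r=1$ | $\mu_2=2/(n-1)$ | $\mu_2\ge1/(4n)$ |
| $n_a=qn_{a+1}+1$, integer $q>4$ | $r\ge\log(n/3)/\log q$ eigenvalues equal to $1/q$ | at most $\log n/\log(q/4)$ such eigenvalues |

*Table 1. Small eigenvalues for the complete graph.*

The bound on the gap is thus attained up to a constant factor. The bound on the number of outliers is attained up to a factor that tends to 1 as $q$ and $n$ grow. The last example shows that the term $\log\theta$ in Theorem 4.6 is also needed.

**Example 2.** Let $r\ge2$ and $n_r=2\cdot22^r+1$. For $a<r$ put
$$n_a=\lceil n_{a+1}/x_a\rceil+1,\qquad x_a=\frac14+\frac a{4r}.$$
Then $n\le110^r$ and $\xi_r=22^{-r}$. For $a<r$ we have $0\le x_a-\xi_a\le1/(8r)$. So $\xi_1,\dots,\xi_{r-1}$ lie in $[1/4,1/2]$ and satisfy $|\xi_a-\xi_b|\ge|a-b|/(8r)$.

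Let $\omega_a$ be the value at 0 of the Lagrange basis polynomial for the node $\xi_a$ among $\xi_1,\dots,\xi_r$. Then
$$\sum_{a<r}|\omega_a|\le\frac8{22^r}\sum_{a<r}\frac{(4r)^{r-2}}{(a-1)!\,(r-1-a)!}=\frac8{22^r}\,\frac{(8r)^{r-2}}{(r-2)!}\le\frac18 .$$
Since $\sum_a\omega_a=1$, we obtain $\Omega:=\sum_a|\omega_a|\le5/4$.

Choose an initial error with energy $|\omega_a|/\Omega$ in an eigenvector for $\xi_a$, for each $a$. Every polynomial $p$ of degree less than $r$ with $p(0)=1$ satisfies $\sum_a\omega_ap(\xi_a)=1$. By the Cauchy–Schwarz inequality,
$$\sum_a\frac{|\omega_a|}{\Omega}\,p(\xi_a)^2\ge\Omega^{-2}\ge(4/5)^2 .$$
So CG needs at least $r\ge\log n/\log110$ steps to halve this error. With Theorem 4.6, the worst case over all symmetric admissible patterns for these matrices is of exact order $\log n$. The condition number in Example 1 would only give a bound of order $\sqrt n$.
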